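# Subgradient Tracking with Different Constraint Sets Is Exact on a Periodic Network If and Only If Its Effective Weights Are Nonnegative

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhou, Ma, Zou and Margellos solve non-smooth convex problems with a different constraint set per agent by combining subgradient tracking with heavy-ball momentum. They require doubly stochastic weights and a common step-size. This paper determines how far both requirements can be relaxed when estimates are mixed by row-stochastic matrices and trackers by column-stochastic ones. The momentum lies in an explicit small range that contains theirs. We compute an effective weight for each agent at each iteration, independently of the optimization problem. If these weights are nonnegative, convergence and the $\mathcal O(\ln k/\sqrt k)$ rate persist. If the network is periodic and one weight is negative, we construct a piecewise-linear problem with box constraints on which the agents agree on a non-optimal point. This happens under the standard diminishing step-sizes, from an open set of initial points, and for every choice of subgradients. For $N$ agents, a fixed connectivity window and a fixed lower bound $\eta\le1/5$ on the nonzero matrix entries, the largest deviation from double stochasticity that is always tolerated is $\Theta(N^{-4})$. The corresponding relative step-size mismatch is $\Theta(N^{-2})$.**

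***Index Terms*— Distributed optimization, subgradient tracking, heavy-ball momentum, directed networks, lower bounds.**

## I. Introduction

Gradient tracking lets each agent of a network replace its own gradient by a running estimate of the global one. For smooth objectives it tolerates unequal step-sizes [2] and needs no doubly stochastic weights. A row-stochastic and a column-stochastic matrix suffice, as in the $\mathcal{AB}$/push-pull method [3], [4]. This method has been extended to heavy-ball momentum [5], time-varying directed graphs [6] and a common constraint set [7].

Less is known for non-smooth objectives, whose subgradients may keep jumping after the estimates have converged. Reference [8] analyzes tracking for such objectives with a fixed symmetric weight matrix. Zhou, Ma, Zou and Margellos [1] allow time-varying graphs, momentum and different constraint sets. They obtain convergence and a rate of $\mathcal O(\ln k/\sqrt k)$, and they name directed networks and the removal of double stochasticity as future work. The smooth theory suggests that using two matrices should achieve this. We show that it does on some networks and not on others, and for periodic networks we determine exactly which.

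The closest negative results concern other obstructions. Cheng *et al.* [9] show that simply adding projections to gradient tracking need not give the correct solution, and they restore correctness for strongly convex problems with diminishing step-sizes. The failure found here occurs with diminishing step-sizes. Wang *et al.* [10] show that an effective number of nodes governs stochastic push-pull on periodic digraphs. Their objectives are smooth, and their bounds concern the rate rather than the limit point.

TABLE I: Comparison with related tracking results.

| | Non-smooth | Different sets | Time-varying | Beyond double stochasticity |
|---|---|---|---|---|
| [3]–[5] | × | × | × | ✓ |
| [6], [7], [10] | × | × | ✓ | ✓ |
| [8] | ✓ | × | × | × |
| [1] | ✓ | ✓ | ✓ | × |
| This paper | ✓ | ✓ | ✓ | ✓ |

For momentum in the range (3) below, our contributions are as follows.

1) We define effective weights and prove that the guarantees of [1] hold whenever these weights are nonnegative. Agents with Lipschitz gradients are exempt from the condition.
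2) We prove that the condition is necessary on every periodic network.
3) For a fixed connectivity window and a fixed lower bound $\eta\le1/5$ on the nonzero matrix entries, we find the worst-case tolerances. They are $\Theta(N^{-4})$ for the row and column sums and $\Theta(N^{-2})$ for the step-sizes.

Section II states the problem, and Section III introduces the algorithm and its effective weights. Section IV contains the main results and their proofs. Section V treats three networks exactly, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\mathcal P_{\mathcal X}$ for the projection on $\mathcal X$, $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for a coordinate vector. Let $\operatorname{osc}z=\max_iz_i-\min_iz_i$. For a matrix sequence, $M(t{:}k)=M(t-1)\cdots M(k)$ and $M(k{:}k)=I$. Matrices and vectors act on $g=(g_1,\dots,g_N)$ through the agent index, so $a^\top g=\sum_ia_ig_i$. The letter $C$ denotes constants that do not depend on the iteration.

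## II. Constrained Optimization

### A. Problem Set-Up

The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, seek a solution of

$$\min_x\ f(x)=\sum_{i\in\mathcal N}f_i(x)\quad\text{subject to}\quad x\in\mathcal X=\bigcap_{i\in\mathcal N}\mathcal X_i. \tag{1}$$

The optimal value is denoted by $f^*$.

*Assumption 2.1:* Each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $\mathcal X_i$ is compact and convex, and $\mathcal X$ has an interior point.

In particular, subgradients are bounded on bounded sets.

### B. The Heavy-Ball Method with Tracking

Polyak's method [11] adds $\beta(x(k)-x(k-1))$ to a gradient step. In [1], agent $i$ takes such a step from a weighted average of its neighbours' estimates and projects on $\mathcal X_i$. Its direction $s_i$ is obtained by dynamic averaging of the local subgradients. One doubly stochastic matrix is used for both averages, and all agents use the same step-size.

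## III. Distributed Heavy-Ball Algorithm

### A. Distributed Computation Framework

Let $(i,j)\in\mathcal E(k)$ mean that agent $i$ receives from agent $j$ at iteration $k$. All self-loops belong to $\mathcal E(k)$. A *network* consists of these graphs, matrices $A(k),B(k)$, and step-size gains $c_i(k)$. It is *periodic* if all these data have a common period $P$.

*Assumption 3.1:* There are $T\ge1$ and $\eta,\underline c,\overline c>0$ such that:

(i) The union of any $T$ consecutive graphs is strongly connected.

(ii) $A_{ij}(k)$ and $B_{ij}(k)$ are at least $\eta$ if $(i,j)\in\mathcal E(k)$, and are zero otherwise.

(iii) $A(k)\mathbf 1=\mathbf 1$, $B(k)^\top\mathbf 1=\mathbf 1$ and $\underline c\le c_i(k)\le\overline c$.

Necessarily $\eta\le1/2$. Throughout the paper,

$$m=(N-1)T,\qquad\theta=\eta^m,\qquad0\le\beta\le\beta_0:=\frac{\theta^2}{12m}. \tag{3}$$

### B. Algorithm and Effective Weights

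**Algorithm 1.** Start from $x_i(-1)=x_i(0)\in\mathbb R^n$ and $s_i(0)=g_i(0)$. With $g_i(k)\in\partial f_i(x_i(k))$, repeat

$$x_i(k+1)=\mathcal P_{\mathcal X_i}\Big[\sum_jA_{ij}(k)x_j(k)-\alpha(k)c_i(k)s_i(k)+\beta\big(x_i(k)-x_i(k-1)\big)\Big], \tag{4a}$$

$$s_i(k+1)=\sum_jB_{ij}(k)s_j(k)+g_i(k+1)-g_i(k). \tag{4b}$$

Lemma 4.1 shows that exactly one bounded sequence satisfies

$$\pi(k)=A(k)^\top\pi(k+1)+\beta\big(\pi(k+1)-\pi(k+2)\big),\qquad\mathbf 1^\top\pi(k)=1. \tag{5}$$

For $\beta=0$ it is the absolute probability sequence used in [6]. Put $p_i(k)=c_i(k)\pi_i(k+1)$ and define the *effective weights*

$$w(k)=p(k)+\sum_{t>k}\big(B(k)-I\big)^\top B(t{:}k+1)^\top p(t). \tag{6}$$

Recursion (4b) adds $g_i(k)$ to the tracker at time $k$ and subtracts it one mixing step later. The number $w_i(k)$ is the total influence of these two operations on the consensus value. It can be negative.

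### C. Relation to Existing Results

If $A(k)$ is doubly stochastic and $c_i(k)=1$, then $w(k)=p(k)=\mathbf 1/N$. The algorithm of [1] is the case $B=A$. Its momentum range lies within (3): in the notation of [1], the upper end is at most $(1-q)/(72\lambda^2)$, where $\lambda\ge2/\theta$ and $1-q\le1/m$.

Two further families have positive effective weights. The first consists of all time-invariant networks, with arbitrary gains (Lemma 4.2). The second uses the push-sum normalization of [12], [13]:

$$\nu(k)=B(k{:}0)\mathbf 1,\qquad A_{ij}(k)=\frac{B_{ij}(k)\nu_j(k)}{\nu_i(k+1)},\qquad c_i(k)=\frac1{\nu_i(k+1)}.$$

Here $\pi=\nu/N$ and $w=\mathbf 1/N$ at $\beta=0$, and momentum changes $w$ by $\mathcal O(\beta)$. In contrast, the equal-neighbour matrices used in [6] can give a negative weight with only two agents (Section V-A).

## IV. Convergence Analysis

### A. Statement of Main Results

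Step-sizes are always positive and non-increasing, with $\sum_k\alpha(k)=\infty$. We use two additional conditions.

*Assumption 4.1:* $\sum_k\alpha(k)^2<\infty$.

*Assumption 4.2:* $\alpha(k)\to0$ and $\alpha(k+1)/\alpha(k)\to1$.

The choice $1/(k+1)$ satisfies both, and $\sigma/\sqrt{k+1}$ satisfies the second. As in [1], let

$$\widehat x_i(k)=\frac{\sum_{t=1}^k\alpha(t)x_i(t)}{\sum_{t=1}^k\alpha(t)}.$$

**Theorem 4.1:** Let Assumptions 2.1 and 3.1 and (3) hold. Suppose that, for each $i$, either $w_i(k)\ge0$ for all $k$, or $f_i$ has a Lipschitz gradient.

(i) Under Assumption 4.1, all $x_i(k)$ converge to the same optimal solution of (1).

(ii) For $\alpha(k)=\sigma/\sqrt{k+1}$, both $\|\widehat x_i(k)-\widehat x_j(k)\|$ and $|\sum_if_i(\widehat x_i(k))-f^*|$ are $\mathcal O(\ln k/\sqrt k)$.

**Theorem 4.2:** Let a periodic network satisfy Assumption 3.1, let (3) hold, and suppose that some $w_i(k)$ is negative. Fix any step-sizes satisfying Assumption 4.2. Then there is a problem satisfying Assumption 2.1, with $n=7N+1$, piecewise-linear $f_i$ and boxes $\mathcal X_i$, with the following property. From a non-empty open set of initial points in $\prod_i\mathcal X_i$, and for every choice of subgradients, all $x_i(k)$ and $\widehat x_i(k)$ converge to a common feasible point that is not optimal.

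For a given $\beta$, call a network *exact* if conclusion (i) of Theorem 4.1 holds for all problems, step-sizes, initial points and subgradient choices allowed by Assumptions 2.1 and 4.1. The two theorems give the following criterion.

**Corollary 4.1:** Under Assumption 3.1 and (3), a periodic network is exact if and only if $w_i(k)\ge0$ for all $i$ and $k$.

Call a network *$(\epsilon,\delta)$-balanced* if all column sums of $A(k)$ and row sums of $B(k)$ lie in $[1-\epsilon,1+\epsilon]$, and $|c_i(k)-1|\le\delta$. The networks of [1] are $(0,0)$-balanced.

**Theorem 4.3:** Let $N\ge8$ and $\tau=N^2T/\eta$.

(i) Under Assumption 3.1 and (3), every $(\epsilon,\delta)$-balanced network with $\epsilon\le1/(600\tau^2)$ and $\delta\le1/(40\tau)$ has positive effective weights, and hence is exact.

(ii) There are two periodic networks with undirected graphs, $T=1$ and $\eta=1/5$ that are not exact for any $\beta\in[0,\beta_0]$. One is $(49N^{-4},0)$-balanced and the other is $(0,10N^{-2})$-balanced.

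*Remark:* Necessity is claimed only for periodic networks, and we do not estimate the size of the optimality gap. In Theorem 4.3, $T$ is the connectivity window. The networks in (ii) are connected at every iteration but use one link rarely, so their intercommunication bound in the sense of [1] is larger.

### B. Mathematical Preliminaries

Assumption 3.1 and (3) are in force. Each window of $T$ iterations enlarges the set of agents reached from a given agent, until all are reached. Hence all entries of $A(k+m{:}k)$ and $B(k+m{:}k)$ are at least $\theta$. With $\kappa_l=(1-\theta)^{\lfloor l/m\rfloor}$, this gives the standard estimates

$$\begin{aligned}&\operatorname{osc}(A(t{:}k)z)\le\kappa_{t-k}\operatorname{osc}z,\qquad B(k{:}0)\mathbf 1\ge\theta\mathbf 1,\\&\|A(t{:}k)^\top z\|_1,\ \|B(t{:}k)z\|_1\le\kappa_{t-k}\|z\|_1\quad\text{if }\mathbf 1^\top z=0.\end{aligned} \tag{7}$$

Note that $\sum_l\kappa_l=m/\theta$. The rows of $A(t{:}k)$ converge as $t\to\infty$ to a probability vector $\pi^0(k)^\top$ with entries at least $\theta$.

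*Lemma 4.1:* Equation (5) has a unique bounded solution, and $\theta/2\le\pi_i(k)\le1$.

*Proof:* By iteration, a bounded sequence of vectors with unit sum solves (5) if and only if

$$\pi(k)=\pi^0(k)+\beta\sum_{t\ge k}A(t{:}k)^\top\big(\pi(t+1)-\pi(t+2)\big).$$

On such sequences, the right-hand side is a contraction for $\sup_k\|\cdot\|_1$, with modulus at most $2\beta m/\theta\le\theta/6$. Its fixed point is within $(\theta/6)/(1-\theta/6)\le\theta/2$ of $\pi^0$. ∎

The next lemma uses the Poisson-equation technique of stochastic approximation [14].

*Lemma 4.2:* Let $\gamma(k)=p(k)^\top B(k{:}0)\mathbf 1/N\ge\underline c\,\theta/2$. There is a bounded sequence $h(k)\in\mathbb R^N$ with

$$h(k)=p(k)-\gamma(k)\mathbf 1+B(k)^\top h(k+1), \tag{8}$$

$$w(k)=p(k)+(B(k)-I)^\top h(k+1)=\gamma(k)\mathbf 1+h(k)-h(k+1). \tag{9}$$

For any inputs $g$ in (4b) with $s(0)=g(0)$, we have $\|s_i(k)\|\le C\max_{j,\,t\le k}\|g_j(t)\|$ and

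$$p(k)^\top s(k)=w(k)^\top g(k)+\zeta(k)-\zeta(k+1), \tag{10}$$

where $\zeta(k)=h(k)^\top(s(k)-g(k))$. On a periodic network $w$ is periodic, and $\sum_{k=0}^{P-1}w_i(k)$ is positive and independent of $i$.

*Proof:* Set $h(k)=\sum_{t\ge k}[B(t{:}k)^\top p(t)-\gamma(t)\mathbf 1]$. The $j$th entry of the summand is $p(t)^\top B(t{:}k)(\mathbf e_j-B(k{:}0)\mathbf 1/N)$, which is $\mathcal O(\kappa_{t-k})$ by (7). So $h$ is bounded, and (8) and (9) follow by substitution.

The difference $r=s-g$ satisfies $r(0)=0$ and $r(k+1)=B(k)r(k)+(B(k)-I)g(k)$. The forcing has zero sum. Hence $\mathbf 1^\top s=\mathbf 1^\top g$, and (7) gives the bound on $s$. Since $r(k+1)=B(k)s(k)-g(k)$, equations (8) and (9) give

$$\zeta(k)-\zeta(k+1)=(p(k)-\gamma(k)\mathbf 1)^\top s(k)-(w(k)-\gamma(k)\mathbf 1)^\top g(k).$$

This is (10). Periodicity follows from the uniqueness of $\pi$. The last claim follows from $\sum_{k<K}w_i(k)=\sum_{k<K}\gamma(k)+\mathcal O(1)$. ∎

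*Lemma 4.3:* Consider

$$y(k+1)=M(k)y(k)+\beta\big(y(k)-y(k-1)\big)+b(k),\qquad k\ge k_0. \tag{11}$$

Let either $M=A$ and $|\cdot|=\operatorname{osc}$, or $M=A_{ii}$ and $|\cdot|$ be the absolute value. There are $C$ and $q<1$, depending only on $m$ and $\theta$, such that

$$|y(k)|\le C\Big[q^{k-k_0}\big(|y(k_0)|+|y(k_0-1)|\big)+\sum_{t=k_0}^{k-1}q^{k-t}|b(t)|\Big].$$

Under Assumption 4.2, if $|b(k)|$ is $\mathcal O(\alpha(k))$ or $o(\alpha(k))$, then so is $|y(k)|$.

*Proof:* In both cases $|M(t{:}k)y|\le\kappa_{t-k}|y|$. In the scalar case this holds because $A_{ii}\le1-\eta$ at least once per window. Choose $q<1$ such that $\Lambda=\sum_l\kappa_lq^{-l-2}$ satisfies $2\beta_0\Lambda\le1/2$. Variation of constants gives

$$|y(k)|\le\kappa_{k-k_0}|y(k_0)|+\sum_{t=k_0}^{k-1}\kappa_{k-1-t}\big(|b(t)|+\beta|y(t)|+\beta|y(t-1)|\big).$$

Let $a(k)$ be the bracket in the statement. Since $a(t)\le q^{t-k}a(k)$ for $t\le k$, induction yields $|y(k)|\le2\Lambda a(k)$. For the last claim, fix $q'\in(q,1)$ and use $\alpha(t)\le C(q')^{t-k}\alpha(k)$ for $t\le k$. ∎

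The next two lemmas are the ingredients of Theorem 4.2, whose hypotheses they assume. The first produces a failure with an objective that is allowed to depend on time.

Relabel the agents so that $w_1(k_-)<0$ for some $k_-$. Since $W=\sum_{k=0}^{P-1}w_1(k)>0$, there is also $k_+$ with $w_1(k_+)>0$. With congruences modulo $P$, define the convex functions

$$\phi_k(u)=-u-\frac{W+1}{|w_1(k_-)|}\,u\,1_{\{k\equiv k_-\}}+\frac2{w_1(k_+)}\max\{-u,0\}\,1_{\{k\equiv k_+\}}.$$

Every slope of every $\phi_k$ is at most $-1$, and yet

$$\sum_{k=0}^{P-1}w_1(k)\phi_k(u)=|u|. \tag{12}$$

*Lemma 4.4:* Run (4) on $\mathbb R$ without projections, with estimates $u_j$, inputs $g_1(k)\in\partial\phi_k(u_1(k))$, and $g_j=0$ for $j\ne1$. Then $|u_j(k)|\le C\alpha(k)$, uniformly over initial points in $[-1,1]^N$ and subgradient choices.

*Proof:* All estimates below are uniform in these choices. The trackers are bounded, so $\operatorname{osc}u(k)=\mathcal O(\alpha(k))$ by Lemma 4.3. Therefore

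$$u(k+1)-u(k)=\beta(u(k)-u(k-1))+\mathcal O(\alpha(k)),$$

and the increments are $\mathcal O(\alpha(k))$. Put

$$\bar u(k)=\pi(k)^\top u(k)-\beta\pi(k+1)^\top u(k-1)-\alpha(k)\zeta(k).$$

Then $(1-\beta)u_j(t)=\bar u(k)+\mathcal O(\alpha(k))$ for $k\le t\le k+P$. By (5), (10) and Assumption 4.2,

$$\bar u(k+P)=\bar u(k)-\alpha(k)\sum_{t=k}^{k+P-1}w_1(t)g_1(t)+o(\alpha(k)).$$

Take $C_1\ge2$ large. If $|\bar u(k)|\ge C_1\alpha(k)$, then $u_1$ has the sign of $\bar u(k)$ throughout the period, and by (12) the sum equals that sign. Hence, for all $k$ beyond some $K$,

$$|\bar u(k+P)|\le\max\{|\bar u(k)|-\alpha(k)/2,\ 2C_1\alpha(k)\}.$$

Enlarge $K$ so that $(3C_1-\frac12)\alpha(k)\le3C_1\alpha(k+P)$ for $k\ge K$. Along $k=K+lP$, the bound $|\bar u(k)|\le3C_1\alpha(k)$ persists once it holds. It holds after a bounded number of periods, because $\sum_l\alpha(K+lP)=\infty$. The earlier iterations are absorbed in $C$. ∎

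The second lemma lets an agent read the iteration number, modulo a period, from its own estimate. This is where different constraint sets are used.

*Lemma 4.5:* There are a multiple $Q$ of $P$ and constants $\lambda,\omega>0$ such that, for each agent $i$, there exist

- $Q$-periodic vectors $G^i_j(k)\in\mathbb R^7$, $j\in\mathcal N$, with $G^i_i$ independent of $k$, and
- functions $H^i_0,\dots,H^i_{Q-1}$, each a maximum of finitely many linear forms of norm one,

with the following property. Run (4) in $\mathbb R^7$ with estimates $v_j$, no constraint for agent $i$, and the constraint $v\le0$ for all other agents. Let the inputs and initial points satisfy

$$\|g_i(k)+G^i_i\|\le\lambda,\quad\|v_i(0)-\mathbf e_7\|\le\lambda,\qquad g_j(k)=-G^i_j(k),\quad\|v_j(0)\|\le\lambda\quad(j\ne i).$$

Then $v_j(k)=0$ for $j\ne i$ and $k\ge1$. Moreover, for all $k\ge0$, we have $\|v_i(k)\|\le C\alpha(k)$ and

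$$H^i_{k\bmod Q}(v_i(k))\ge H^i_t(v_i(k))+\omega\alpha(k)\quad\text{for all }t\ne k\bmod Q. \tag{13}$$

*Proof:* See the Appendix. ∎

The last lemma combines the sorted partial sums of [15] with the first-crossing argument of [16].

*Lemma 4.6:* Let $M(k)$ be row-stochastic matrices that satisfy items (i) and (ii) of Assumption 3.1. Suppose that their column sums are at most $1+\epsilon$, where $\tau\epsilon\le1/20$ and $\tau=N^2T/\eta$. Then every bounded solution of $z(k)=M(k)z(k+1)+b(k)$ satisfies

$$\operatorname{osc}z(k)\le4\tau\sup_t\operatorname{osc}b(t).$$

*Proof:* It suffices to show that $J=\lceil N^2/\eta\rceil$ consecutive windows, which contain at most $2\tau$ matrices, halve the oscillation of any vector. Reversing their order preserves the hypotheses. Normalize the vector to lie in $[0,1]^N$, and let $\bar z$ be its initial mean. Let $F_a$ be the sum of its $a$ largest current entries.

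For a set $S'$ of $a$ agents, $\sum_{i\in S'}(Mz)_i=\sum_jq_jz_j$, where $0\le q_j\le1+\epsilon$ and $\sum_jq_j=a$. So one step increases $F_a$ by at most $\epsilon a$.

Fix $0<a<N$. At the start of a window, let $S$ index the $a$ largest entries, and let $z^+,z^-$ be the $a$th and $(a+1)$th largest. Until an edge first joins $S$ and its complement, entries in $S$ remain at least $z^+$ and the others remain at most $z^-$. At that step, some row $i$ puts weight at least $\eta$ on both sets. If $i\in S'$, then $\sum_{j\notin S}q_j\ge\eta$. If $i\notin S'$, then $\sum_{j\in S}q_j\le a(1+\epsilon)-\eta$. In both cases $\sum_{j\notin S}q_j\ge\eta-\epsilon a$, and so

$$\sum_jq_jz_j=az^++\sum_jq_j(z_j-z^+)\le F_a+2\epsilon a-\eta(z^+-z^-).$$

Over the whole window we obtain

$$F_a^{\rm new}\le(1-2\eta)F_a+\eta F_{a-1}+\eta F_{a+1}+2\epsilon Ta.$$

Initially $F_a-a\bar z\le\min\{a,N-a\}\le\frac N2\sin\frac{\pi a}N$. By induction, after $l$ windows and for $0\le a\le N$,

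$$F_a\le a(\bar z+2\epsilon Tl)+\frac N2\Big(1-4\eta\sin^2\frac\pi{2N}\Big)^l\sin\frac{\pi a}N.$$

Take $a=1$ and $l=J$, and apply the same bound to $\mathbf 1-z$. The final oscillation is at most $8\epsilon\tau+\pi e^{-4}<1/2$. ∎

### C. Proof of Main Results

*1) Proof of Theorem 4.1:* Fix an optimal $z$ and define

$$V(k)=\sum_i\big[\pi_i(k)\|x_i(k)-z\|^2-\beta\pi_i(k+1)\|x_i(k-1)-z\|^2\big],$$

$$E(k)=\sum_{(i,j)\in\mathcal E(k)}\|x_i(k+1)-x_j(k)\|^2,\qquad d(k)=\sum_{t=k}^{k+T-1}\sqrt{E(t)}.$$

These quantities, as well as $g$, $s$ and $\zeta$, are bounded. Let $k\ge1$, suppress the argument $k$, and write $x_i^\pm=x_i(k\pm1)$. The projection inequality for (4a) is

$$\Big\langle\sum_jA_{ij}(x_i^+-x_j)+\beta(x_i^+-x_i)-\beta(x_i^+-x_i^-)+\alpha c_is_i,\ x_i^+-z\Big\rangle\le0.$$

Expand using $2\langle a-b,a-z\rangle=\|a-b\|^2+\|a-z\|^2-\|b-z\|^2$, and use $\|x_i^+-x_i^-\|^2\le2\|x_i^+-x_i\|^2+2\|x_i-x_i^-\|^2$. Multiply by $\pi_i(k+1)$ and sum over $i$. By (5) and Lemma 4.1,

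$$V(k+1)-V(k)+\Big(\frac{\eta\theta}2-\beta\Big)E(k)-2\beta E(k-1)\le-2\alpha\sum_ip_i\langle s_i,x_i^+-z\rangle. \tag{14}$$

The endpoints of any edge used during $[k,k+T)$ are within $3d(k)$ of each other at time $k$. Hence $\|x_i-x_j\|\le r:=3Nd(k)$ for all $i,j$. Suppose that $\mathcal X$ contains the ball of radius $\rho$ about $\bar x$. As in [17], the point $(\rho x_1+r\bar x)/(\rho+r)$ lies in every $\mathcal X_j$, being a convex combination of $x_j$ and a point of that ball. Thus $\xi(k)=\mathcal P_{\mathcal X}[x_1(k)]$ satisfies

$$\|x_i(k)-\xi(k)\|+\|x_i(k+1)-\xi(k)\|+\|\xi(k+1)-\xi(k)\|\le Cd(k). \tag{15}$$

Set $\psi_i(x)=f_i(x)-f_i(z)$ if the weights of agent $i$ are nonnegative, and $\psi_i(x)=\langle\nabla f_i(x),x-z\rangle$ otherwise. In both cases $\psi_i$ is Lipschitz on bounded sets, $\psi_i\ge f_i-f_i(z)$, and

$$w_i\langle g_i,\xi-z\rangle\ge w_i\psi_i(\xi)-Cd.$$

This is the only use of the sign of $w_i$. Introduce the bounded sequence

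$$\Theta(k)=\langle\zeta(k),\xi(k)-z\rangle+\sum_ih_i(k)\psi_i(\xi(k)).$$

Equations (9), (10) and (15) give

$$\sum_ip_i\langle s_i,x_i^+-z\rangle\ge\gamma\,(f(\xi)-f^*)+\Theta(k)-\Theta(k+1)-Cd.$$

Insert this in (14) and sum over $K_1\le k\le K$. Summation by parts bounds the contribution of $\Theta$ by $C\alpha(K_1)$. Since $3\beta\le\eta\theta/4$,

$$\begin{aligned}V(K+1)&+\sum_{k=K_1}^K\Big[\frac{\eta\theta}4E(k)+\underline c\,\theta\,\alpha(k)\big(f(\xi(k))-f^*\big)\Big]\\&\le V(K_1)+2\beta E(K_1-1)+C\alpha(K_1)+C\sum_{k=K_1}^K\alpha(k)d(k).\end{aligned} \tag{16}$$

Take $K_1=1$. We have $\sum_{k=1}^Kd(k)^2\le T^2\sum_{k=1}^KE(k)+C$, so Young's inequality yields

$$\sum_{k=1}^K\Big[d(k)^2+\alpha(k)d(k)+\alpha(k)\big(f(\xi(k))-f^*\big)\Big]\le C\Big(1+\sum_{k=1}^K\alpha(k)^2\Big). \tag{17}$$

For (ii), let $\widehat\xi(k)\in\mathcal X$ be the weighted running average of $\xi$. By convexity, (15) and (17), both $\|\widehat x_i(k)-\widehat\xi(k)\|$ and the nonnegative number $f(\widehat\xi(k))-f^*$ are $\mathcal O(\ln k/\sqrt k)$. Lipschitz continuity gives the claim.

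For (i), inequality (17) shows that $d(k)\to0$, that $\sum\alpha(k)d(k)<\infty$, and that $\xi(k)$ has an optimal cluster point. Choose $z$ to be this point. Then $V(k)=(1-\beta)\|\xi(k)-z\|^2+o(1)$. Letting $K_1\to\infty$ in (16) along a subsequence with $\xi(K_1)\to z$ gives $\limsup V(k)\le0$. Hence $\xi(k)\to z$, and (15) completes the proof. ∎

*2) Proof of Theorem 4.2:* As in classical lower bounds [18], we take a maximum of pieces that become active in a prescribed order. Write $x=(u,v^1,\dots,v^N)\in\mathbb R\times(\mathbb R^7)^N$. For a small $\mu\in(0,\lambda]$, define

$$f_j(x)=\max_{0\le t<Q}\Big\{\mu\,\phi_t(u)\,1_{\{j=1\}}+\lambda H^j_t(v^j)-\sum_{i\in\mathcal N}\langle G^i_j(t),v^i\rangle\Big\}, \tag{18}$$

$$\mathcal X_j=\big\{x:\ |u|\le1,\ v^j\in[-R,R]^7,\ v^i\in[-R,0]^7\text{ for }i\ne j\big\}.$$

Here $R$ exceeds the bound $C\alpha(0)$ of Lemma 4.5. These data satisfy Assumption 2.1. Start agent $j$ in the interior of $\mathcal X_j$, at distance less than $\mu$ from the point with $v^j=\mathbf e_7$ and all other coordinates zero.

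We claim that at $x_j(k)$ the maximum in (18) is attained only by $t=k\bmod Q$. Suppose that this holds for all agents before time $k$. Every subgradient used so far is then a subgradient of the prescribed piece. Both that piece and the projection separate over the blocks.

Consequently, block $v^i$ has evolved up to time $k$ as in Lemma 4.5, and $u/\mu$ has evolved as in Lemma 4.4. The bounds in these lemmas show that the constraints at $\pm R$ and, for small $\mu$, at $\pm1$ are inactive.

Now compare the pieces of $f_j$ at $x_j(k)$.

- By (13), the second term favours $t=k\bmod Q$ by at least $\lambda\omega\alpha(k)$.
- The first term has modulus at most $C\mu^2\alpha(k)$.
- In the last sum, the term $i=j$ does not depend on $t$. The other terms vanish for $k\ge1$ and have modulus at most $C\mu$ for $k=0$.

The constants do not depend on $\mu$ or $k$. A sufficiently small $\mu$ therefore proves the claim for all $k$ by induction.

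It follows that $\|x_j(k)\|\le C\alpha(k)\to0$. Since $\sum\alpha(k)=\infty$, also $\widehat x_j(k)\to0$. However, $(1,0,\dots,0)$ is feasible, and

$$f(1,0,\dots,0)=\mu\max_t\phi_t(1)=-\mu<0=f(0).$$

Thus the limit is not optimal. ∎

*3) Proof of Theorem 4.3:* (i) Write $A(k)^\top=\Sigma(k)M(k)$, where $\Sigma(k)$ is the diagonal matrix of column sums of $A(k)$. Lemma 4.6 applies to $M$ with $(\eta/2,2\epsilon)$ in place of $(\eta,\epsilon)$. By (5), $z=N\pi$ satisfies

$$z(k)=M(k)z(k+1)+(\Sigma(k)-I)M(k)z(k+1)+\beta\big(z(k+1)-z(k+2)\big).$$

The entries of $z$ have mean one, so $a=\sup_k\operatorname{osc}z(k)$ obeys

$$a\le8\tau\,[\,2\epsilon(1+a)+2\beta a\,].$$

We have $16\tau\epsilon\le1/4$. Also, for $N\ge8$,

$$\tau\beta_0\le\frac{2^{3-2N}N^2}{12(N-1)}\le\frac1{64}.$$

Hence $a\le32\tau\epsilon\le1$, and $|Np_i(k)-1|\le b:=2\delta+32\tau\epsilon$.

Next apply Lemma 4.6 to (8), with $M=B^\top$. It gives $\operatorname{osc}(Nh(k))\le8\tau b$. By the first equality in (9),

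$$Nw_i(k)\ge1-9\tau b\ge1-\frac{18}{40}-\frac{288}{600}>0.$$

(ii) Let $\mathcal L$ be the Laplacian of the path $1,\dots,N$. The vector $\varphi_i=\cos(\pi(i-\frac12)/N)$ satisfies

$$\mathcal L\varphi=\delta\varphi,\qquad\delta=4\sin^2\frac\pi{2N}\le\frac{\pi^2}{N^2}<0.155.$$

Let $D=I+\delta\operatorname{diag}(\varphi)$. Set $U(k)=\frac14(\mathbf e_1-\mathbf e_N)(\mathbf e_1-\mathbf e_N)^\top$ when $P$ divides $k$, and $U(k)=0$ otherwise. Both networks use

$$B(k)=I-\tfrac14\mathcal L-U(k).$$

The first has $A(k)=I-\frac14D^{-1}\mathcal L-U(k)$ and unit gains. The second has $A=B$ and $c_i=D_{ii}$. In both, all diagonal and edge entries exceed $1/5$.

The second network is $(0,\delta)$-balanced. In the first, the column sums of $A(k)$ form the vector $\mathbf 1-\frac14\mathcal LD^{-1}\mathbf 1$. The entries of $-\mathcal LD^{-1}\mathbf 1$ are second differences of $t\mapsto1/(1+\delta\cos t)$ with step $\pi/N$. This includes the endpoints, by symmetry about $0$ and $\pi$. The second derivative has modulus at most

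$$\frac\delta{(1-\delta)^2}+\frac{2\delta^2}{(1-\delta)^3}\le2\delta.$$

So the column sums differ from one by at most $\pi^4/(2N^4)<49N^{-4}$.

Let $P\to\infty$. For each fixed $k\ge0$, we have $Np(k)\to\mathbf 1+\delta\varphi$, uniformly in $\beta\in[0,\beta_0]$. For the second network this is an equality. For the first, any subsequential limit of $\beta$ and $(\pi(k))_{k\ge1}$ solves (5) for the constant matrix $I-\frac14D^{-1}\mathcal L$. By uniqueness, that solution is $D\mathbf 1/N$.

By (7), the series (6) is dominated by a geometric series independent of $P$ and $\beta$. Therefore

$$Nw(0)\to\mathbf 1+\delta\varphi+\delta\sum_{l\ge0}\Big(1-\frac\delta4\Big)^l(B(0)-I)\varphi=\mathbf 1-4U(0)\varphi.$$

The first entry is $1-2\cos(\pi/2N)<0$. For large $P$, Theorem 4.2 applies to both networks and every $\beta\in[0,\beta_0]$. ∎

## V. Case Studies

### A. Two Agents on a Directed Network

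Take unit gains, $\beta=0$ and period five. The agents exchange at time $0$ and are silent at times $1,2,3$. At time $4$, only agent 1 transmits. Equal-neighbour weights give

$$A(0)=B(0)=\tfrac12\mathbf 1\mathbf 1^\top,\qquad A(4)=\begin{pmatrix}1&0\\\frac12&\frac12\end{pmatrix},\qquad B(4)=\begin{pmatrix}\frac12&0\\\frac12&1\end{pmatrix}.$$

Then $p(k)=(\frac34,\frac14)$ for $k=0,\dots,3$, and $p(4)=(\frac12,\frac12)$. Formula (6) gives

$$w_1(0)=\tfrac34-3\cdot\tfrac14+0-\tfrac18=-\tfrac18.$$

Under Assumptions 2.1 and 4.1, this network solves every problem with Lipschitz gradients. It nevertheless fails on a piecewise-linear problem.

### B. A Scalar Failure with Unequal Step-Sizes

Let two agents use $A(k)=B(k)=\frac12\mathbf 1\mathbf 1^\top$ when $3$ divides $k$, and the identity otherwise. For constant gains $c_1\ge c_2$, the only weight in a period that can be negative is $w_1(0)=(3c_2-c_1)/4$. So the network is exact if and only if $c_1\le3c_2$.

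A failure can be checked by hand. Take

$$c=(9,1),\quad\beta=0,\quad f_1(x)=\max\{-3x,2x\},\quad f_2(x)=-3x,\quad\mathcal X_i=[-1,1].$$

Use the step-size $a_l=1/(27(l+1))$ at times $3l,3l+1,3l+2$, and start from $x(0)=(-1,1)$. The subgradients coincide whenever the agents communicate, so $s=g$ throughout. Period $l$ produces the estimates

$$a_l(27,3),\qquad a_l(9,6),\qquad a_l(-9,9).$$

They converge to $0$, whereas the unique optimum is $1$.

### C. A Ring with Alternating Links

The building study in [1] alternates two groups of links with weights $1/2$. Consider this schedule on a ring with even $N\ge4$, with $A=B$ and constant gains. Then $p=c/N$, $\gamma$ is the mean of the $p_i$, and $h$ has period two.

At a time $k$ when link $\{i,i+1\}$ is active, let $a_i$ and $F_i$ be the half-sum and half-difference of $h_i(k+1)$ and $h_{i+1}(k+1)$. By (9), the two weights of agent $i$ are $p_i-F_i$ and $p_i+F_{i-1}$, and they add up to $2\gamma$. By (8), $2F_i=p_i-p_{i+1}+a_{i-1}-a_{i+1}$, so $\sum_iF_i=0$. Solving these equations, with indices modulo $N$, gives

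$$N^2w_i(k)=\sum_{j=1}^Nc_j\pm\sum_{l=1}^{N-1}(N-2l)\,c_{i+l},$$

where the sign alternates with $k$. The coefficients of the gains add up to $N$, and the negative ones add up to $-(N/2-1)^2$. Hence the ring is exact for all gains in $[1,\chi]$ if and only if

$$\chi\le1+\frac{4N}{(N-2)^2}.$$

The admissible ratio is $5/2$ for six agents and about $1.15$ for thirty.

## VI. Conclusion

For momentum in the range (3), nonnegative effective weights preserve the guarantees of [1] on directed networks with unequal step-sizes. On periodic networks the condition is also necessary. For fixed $T$ and $\eta\le1/5$, the worst-case tolerance is of order $N^{-4}$ in the row and column sums and of order $N^{-2}$ in the step-sizes. Objectives with Lipschitz gradients are subject to neither restriction, and push-sum normalization with sufficiently small momentum avoids the obstruction. It remains open whether the same criterion is necessary for scalar problems or for identical constraint sets.

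## Appendix

### Proof of Lemma 4.5

Fix $i$, omit it as a superscript, and extend the network periodically to all integer times.

*Step 1: The other agents send square waves to agent $i$.* The matrix $B(P{:}0)$ is primitive. Hence there is a positive $P$-periodic sequence with $\nu(k+1)=B(k)\nu(k)$ and $\mathbf 1^\top\nu(k)=N$. Choose $r$ and $j\ne i$ with $B_{ij}(r)>0$, and put $a=\nu_i(r+1)/B_{ij}(r)$. Define an input in $\mathbb R^N$ by

$$\chi(k)=\begin{cases}0,&k<r,\\a\mathbf e_j,&k=r,\\a\mathbf e_j+\nu(r+1)-aB(r)\mathbf e_j,&k>r.\end{cases}$$

Its $i$th entry is always zero. The tracker it generates is $0$ before time $r$, is $a\mathbf e_j$ at time $r$, and is $\nu(k)$ afterwards.

Let $L$ be a multiple of $P$, to be chosen in Step 3, and let $Q=5L$. For $l=1,\dots,5$, put $k_l=r+1+(l-1)L$, and let $J_l$ be the arc $[k_l,k_l+L)$ modulo $Q$. The locally finite sum

$$\chi^l(k)=\sum_{t\in\mathbb Z}\big[\chi(k-tQ-(l-1)L)-\chi(k-tQ-lL)\big]$$

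is $Q$-periodic. For this input, (4b) has a periodic solution with the same sum as the input and with $i$th entry $\nu_i(k)1_{\{k\in J_l\}}$. By (7), the tracker started from $s(0)=\chi^l(0)$ converges to this solution. For every agent $j$, set

$$G_j(k)=G_0\mathbf 1+\big(\chi^1_j(k),\dots,\chi^5_j(k),0,0\big)\in\mathbb R^7.$$

Then $G_i$ is constant. Let $S$ be the tracker generated by $G$. Since $B(k{:}0)\mathbf 1\ge\theta\mathbf 1$, we can choose the scalar $G_0>0$, after $L$, so that all coordinates of every $S_j(k)$ are at least $2$.

*Step 2: Two properties of the scalar recursion.* Consider (11) with $M=A_{ii}$. If $b\ge0$ and $y(-1)=y(0)\ge0$, then induction and $\beta\le\eta^2/4$ give

$$y(k+1)\ge(\eta-2\beta/\eta)y(k)+b(k)\ge\tfrac\eta2y(k)+b(k). \tag{19}$$

For two solutions $y,y'$ with forcings $b,b'$, the discrete Wronskian $\mathcal W(k)=y(k)y'(k-1)-y(k-1)y'(k)$ satisfies

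$$\mathcal W(k+1)=\beta\mathcal W(k)+b(k)y'(k)-b'(k)y(k). \tag{20}$$

When $y'>0$, the sign of $\mathcal W(k)$ is that of the change in $y/y'$ from time $k-1$ to time $k$.

*Step 3: The periodic responses distinguish the residues.* Let $z_l$ be the periodic solution of this recursion with forcing $c_i(k)\nu_i(k)1_{\{k\in J_l\}}$. By Lemma 4.3 it exists, is unique, and attracts the solution started from zero. It therefore satisfies (19) and is positive. The sum $z=\sum_lz_l$ is the $P$-periodic solution with forcing $c_i\nu_i$, and does not depend on $L$.

By (19), $z_l(k_l+L)\ge\min_kc_i(k)\nu_i(k)$. By Lemma 4.3 and $z_l\le z$, we have $z_l(k_l+2L)\le Cq^L$, with $C$ independent of $L$. Choose $L$, the same for all agents, so large that $z_l/z$ is smaller at $k_l+2L$ than at $k_l+L$.

The Wronskian of $z_l$ and $z$ is then negative at some time in $(k_l+L,k_l+2L]$. By (20), it stays negative through time $k_l+5L$. Thus $z_l/z$ is strictly decreasing on the three consecutive arcs that precede $J_l$.

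Any two residues modulo $5L$ lie within some three consecutive arcs. Hence the vectors $(z_1,\dots,z_5)(k)/z(k)$ are distinct for distinct residues.

*Step 4: The nominal trajectory distinguishes the residues.* Let $y(k)\in\mathbb R^7$ solve (11) coordinatewise, with

$$M=A_{ii},\qquad b(k)=\alpha(k)c_i(k)S_i(k),\qquad y(-1)=y(0)=\mathbf e_7.$$

By (19), each coordinate of $y(k)$ is at least $2\underline c\,\alpha(k)$ for $k\ge1$. Put

$$\bar y(k)=G_0z(k)\mathbf 1+\big(z_1(k),\dots,z_5(k),0,0\big).$$

By Step 1 and Assumption 4.2, $y-\alpha\bar y$ solves (11) with forcing $o(\alpha(k))$. So $y(k)/\alpha(k)-\bar y(k)\to0$. By Step 3, the $Q$ limiting directions of $y(k)$ are distinct.

The difference $y_7-y_6$ is an unforced solution, and is positive by (19). By (20), $y_6/(y_7-y_6)$ is strictly increasing. Hence the directions of the vectors $y(k)$ are pairwise distinct. None of them is a limiting direction, since $\bar y_7=\bar y_6$.

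It follows that the compact sets

$$\Omega_t=\operatorname{cl}\{y(k)/\|y(k)\|:\ k\equiv t\ (\mathrm{mod}\ Q)\}$$

are pairwise disjoint. Let $\Delta>0$ be the smallest distance between two of them. Choose a finite $\Delta/2$-net $\Omega_t'\subset\Omega_t$, and set $H_t(v)=\max_{a\in\Omega'_t}\langle a,v\rangle$. For unit vectors, $\langle a,a'\rangle=1-\|a-a'\|^2/2$. Therefore, for $t\ne k\bmod Q$,

$$H_{k\bmod Q}(y(k))-H_t(y(k))\ge\tfrac38\Delta^2\|y(k)\|\ge2\omega\alpha(k), \tag{21}$$

with some $\omega>0$ independent of $k$.

*Step 5: Perturbations.* Consider a run as in the lemma. By Lemma 4.2, its tracker differs from $-S$ by at most $C\lambda$. For small $\lambda$, all coordinates of $-s_j(k)$ are therefore at least $1$. We prove by induction that

$$\|v_i(k)-y(k)\|\le C\lambda\alpha(k),\qquad v_j(k)=0\quad(j\ne i,\ k\ge1). \tag{22}$$

For small $\lambda$, the first statement implies $v_i(k)\ge0$ when $k\ge1$. So if (22) holds through time $k$, every coordinate of the vector projected by an agent $j\ne i$ is at least

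$$\underline c\,\alpha(k)-\lambda1_{\{k\le1\}}.$$

This is nonnegative when $\lambda\le\underline c\,\alpha(1)$, and then $v_j(k+1)=0$.

Meanwhile, $v_i-y$ solves (11) with initial values of norm at most $\lambda$. Its forcing through time $k$ has norm at most $C\lambda\alpha(t)$ at each time $t$, including the neighbours' contribution at time zero. Lemma 4.3 gives the first statement of (22) at time $k+1$, with a constant independent of $k$ and $\lambda$.

Each $H_t$ is 1-Lipschitz, so (21) and (22) imply (13) for small $\lambda$. Also $\|v_i(k)\|\le C\alpha(k)$, by (22) and Step 4. Taking the smallest $\lambda$ and $\omega$ over the agents completes the proof. ∎

## References

[1] X. Zhou, Z. Ma, S. Zou, and K. Margellos, "Distributed momentum based multi-agent optimization with different constraint sets," *IEEE Trans. Autom. Control*.

[2] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *Proc. IEEE CDC*, 2015.

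[3] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, vol. 2, no. 3, 2018.

[4] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, vol. 66, no. 1, 2021.

[5] R. Xin and U. A. Khan, "Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking," *IEEE Trans. Autom. Control*, vol. 65, no. 6, 2020.

[6] F. Saadatniaki, R. Xin, and U. A. Khan, "Optimization over time-varying directed graphs with row and column-stochastic matrices," arXiv:1810.07393.

[7] O. E. Akgün, A. K. Dayı, S. Gil, and A. Nedić, "Projected push-pull for distributed constrained optimization over time-varying directed graphs," arXiv:2310.06223.

[8] S. Zhang, N. Xiao, and X. Liu, "Decentralized stochastic subgradient-based methods for nonsmooth nonconvex optimization," arXiv:2403.11565.

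[9] S. Cheng, S. Liang, Y. Fan, and Y. Hong, "Distributed gradient tracking for unbalanced optimization with different constraint sets," *IEEE Trans. Autom. Control*, vol. 68, pp. 3633–3640, 2023.

[10] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic push-pull over time-varying digraphs," arXiv:2610.32422.

[11] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, 1964.

[12] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, no. 3, 2015.

[13] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[14] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

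[15] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," in *Proc. IEEE FOCS*, 1990.

[16] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009.

[17] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, 2010.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
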